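\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}

\title{A short proof of flocking for a long-range Cucker--Smale system\\ with hierarchical leadership and distributed delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pignotti and Reche Vallejo proved that a Cucker--Smale flock with hierarchical leadership and distributed delay reaches consensus exponentially fast when the interaction potential is continuous, non-increasing and has a divergent tail. We give a self-contained proof of this theorem in about one page, with explicit constants. All the velocities are compared at once with one scalar function, so no induction on the agents is needed. For the same potentials, the argument also gives flocking under a free-will leader whose acceleration is only assumed continuous and integrable.
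\end{abstract}

\section{Introduction}\label{intro}

In the model of Cucker and Smale \cite{CS1,CS2}, each of $N\ge2$ agents steers its velocity towards those of the others, with a strength that decreases with distance. The positions $x_i(t)\in\RR^d$ and velocities $v_i(t)\in\RR^d$ obey
\begin{equation}\label{CS}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j=1}^N\psi_{ij}(t)\,[v_j(t)-v_i(t)],\qquad i=1,\dots,N,
\end{equation}
and the rates come from an interaction potential $\psi$ through
\begin{equation}\label{rates}
\psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\end{equation}

\begin{Definition}\label{flocking}
A solution \emph{converges to consensus}, or \emph{flocks}, if for every pair $i,j$ the distance $|x_i(t)-x_j(t)|$ stays bounded and $|v_i(t)-v_j(t)|\to0$ as $t\to+\infty$.
\end{Definition}

For $\psi(r)=(1+r^2)^{-\beta}$ with $0\le\beta\le1/2$, every solution of \eqref{CS} flocks \cite{CS1,CS2,HL}. Shen \cite{Shen} replaced the all-to-all interaction by a hierarchy, and proved flocking in continuous time for $\beta<1/2$. Further results on hierarchical flocks can be found in \cite{CD,Li}.

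\begin{Definition}
A flock is under \emph{hierarchical leadership}, or is an \emph{HL-flock}, if each agent $i$ reacts only to the agents in a fixed \emph{leader set} $\LL(i)$, where
\[
\LL(1)=\emptyset,\qquad \emptyset\ne\LL(i)\subseteq\{1,\dots,i-1\}\quad\text{for } i=2,\dots,N.
\]
\end{Definition}

Pignotti and Reche Vallejo studied HL-flocks with a pointwise delay in \cite{PRV1} and with a distributed delay in \cite{PRV2}. For a given $\tau>0$, the system of \cite{PRV2} is
\begin{equation}\label{system}
\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\sum_{j\in\LL(i)}\int_{t-\tau}^t\mu(t-s)\,\psi_{ij}(s)\,[v_j(s)-v_i(t)]\,ds,
\end{aligned}
\end{equation}
for $t>0$ and $i=1,\dots,N$, with rates \eqref{rates} and arbitrary continuous initial data
\begin{equation}\label{IC}
x_i(s)=x_i^0(s),\qquad v_i(s)=v_i^0(s),\qquad s\in[-\tau,0].
\end{equation}
Solutions are understood to be continuous on $[-\tau,+\infty)$ and of class $C^1$ on $(0,+\infty)$. The hypotheses of \cite{PRV2} are in force throughout. The weight $\mu:[0,\tau]\to[0,+\infty)$ is bounded and measurable, and
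\begin{equation}\label{mass}
\mu_0:=\int_0^\tau\mu(s)\,ds>0.
\end{equation}
The potential $\psi:[0,+\infty)\to[0,+\infty)$ is continuous and non-increasing, and has a divergent tail:
\begin{equation}\label{tail}
\int_0^{+\infty}\psi(r)\,dr=+\infty.
\end{equation}
In particular, $\psi$ is positive everywhere.

The main result of \cite{PRV2}, Theorem 3.2 there, says that under these hypotheses all relative velocities decay exponentially, whatever the size of $\tau$. Its proof first bounds the velocities by means of a positivity property, and establishes a lemma based on a pair of Lyapunov functionals. It then runs an induction on the number of agents. Each new agent is compared with the barycenter of its leaders, and estimates on $|v_i(s)-v_j(t)|$ at two different times are carried through the induction.

We know of no other proof in this generality. For all-to-all interaction with a pointwise delay of any size, Haskovec \cite{Has} gave a simple proof of flocking for normalized rates and $\beta<1/2$, and Rodriguez Cartabia \cite{RC} proved flocking under \eqref{tail}. Dong, Ha and Kim \cite{DHK} treat pointwise delays on any digraph with a spanning tree of depth $\gamma$. This includes hierarchies, but their unconditional result requires $2\beta\gamma<1$. For digraphs with delays and communication failures, see \cite{CCP1,CCP2}.

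Our proof rests on the single estimate
\[
|v_i(t)-v_1(0)|<3^iE(t),\qquad\text{where}\quad E'=-\varepsilon\,\psi(R)\,E,
\]
$\varepsilon$ is a small constant, and $R$ is a non-decreasing bound for the diameter of the flock. The first agent to reach its bound would find all its leaders, even at delayed times, within two thirds of that bound, and so would be pulled back. One integration then bounds $R$ and gives exponential decay. The argument needs no preliminary velocity bound, no induction, no barycenters and no estimate of $|v_i(s)-v_j(t)|$.

The tools have earlier sources. Arguing at a first contact time is the usual way to prove Halanay's inequality \cite{Hal}, versions of which are applied to delayed flocks in \cite{CH,Has}. The integration of $\psi(R)R'$ is the idea of Ha and Liu \cite{HL}, used also in \cite{PRV1,PRV2}. Rodriguez Cartabia \cite{RC} applies it, as we do, to monotone majorants of the position and velocity diameters. Geometric weights are the classical way to make the off-diagonal part of a triangular matrix small, and a matrix norm adapted to hierarchical flocks appears in \cite{Li}. What we add is the combination of such weights with the variable rate $\varepsilon\psi(R(t))$, which handles the hierarchy and the delay in one step.

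Section \ref{prelim} proves the estimate above, and Section \ref{consensus} deduces the flocking theorem. In Section \ref{free} the first agent is allowed a continuous acceleration $f$, and we show that the flock still converges to consensus whenever $f$ is integrable. The corresponding results in \cite{PRV1,PRV2,Shen} require a decay of $f$ that becomes stronger as $N$ grows.

\section{Preliminary properties}\label{prelim}

Consider a solution of \eqref{system}--\eqref{IC} and put $w_i(t)=v_i(t)-v_1(0)$. Since $\LL(1)=\emptyset$, we have $w_1(t)=0$ for $t\ge0$. Choose $D,R_0>0$ such that
\begin{equation}\label{data}
|w_i(s)|\le D,\qquad |x_i(s)-x_j(s)|\le R_0\qquad\text{for all } i,j \text{ and } s\in[-\tau,0],
\end{equation}
and choose $\varepsilon>0$ such that
\begin{equation}\label{eps}
\varepsilon<\mu_0/3,\qquad e^{\varepsilon\tau\psi(0)}\le2.
\end{equation}
For $t\ge0$ define
\begin{equation}\label{RE}
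R(t)=R_0+\int_0^t\max_{i,j}|v_i(s)-v_j(s)|\,ds,\qquad
E(t)=D\exp\Big(-\varepsilon\int_0^t\psi(R(s))\,ds\Big),
\end{equation}
and let $E=D$ on $[-\tau,0]$. No two agents are farther apart than $R(t)$ at any time up to $t$. As $\psi$ is non-increasing, this fact and \eqref{eps} give, respectively,
\begin{equation}\label{window}
\psi_{ij}(s)\ge\psi(R(t))\quad\text{and}\quad E(s)\le2E(t),\qquad t\ge0,\quad s\in[t-\tau,t].
\end{equation}

\begin{Proposition}\label{barrier}
For all $i=1,\dots,N$ and $t\ge-\tau$,
\begin{equation}\label{key}
|w_i(t)|<3^iE(t).
\end{equation}
\end{Proposition}

\begin{proof}
The inequality holds on $[-\tau,0]$ by \eqref{data}, and for $i=1$ it holds at all times. Suppose that it fails somewhere, and let $t>0$ be the first time at which it fails for some agent $i\ge2$. By continuity, $|w_i(t)|=3^iE(t)$, and $|w_j(s)|\le3^jE(s)$ for all $j$ and all $s\le t$. Every $j\in\LL(i)$ satisfies $j\le i-1$, so by \eqref{window}
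\begin{equation}\label{leaders}
|w_j(s)|\le3^{i-1}\cdot2E(t)=\tfrac23\,|w_i(t)|,\qquad j\in\LL(i),\quad s\in[t-\tau,t].
\end{equation}
Since $w_i(t)\ne0$, the function $|w_i|$ is differentiable at $t$. Take the scalar product of the velocity equation in \eqref{system} with $w_i(t)/|w_i(t)|$, and then use \eqref{leaders}, \eqref{window} and $\LL(i)\ne\emptyset$:
\begin{equation}\label{contact}
\frac{d|w_i|}{dt}(t)
\le\sum_{j\in\LL(i)}\int_{t-\tau}^t\mu(t-s)\,\psi_{ij}(s)\,\big[|w_j(s)|-|w_i(t)|\big]\,ds
\le-\frac{\mu_0}{3}\,\psi(R(t))\,3^iE(t).
\end{equation}
By \eqref{eps}, the right-hand side is strictly less than $-\varepsilon\psi(R(t))\,3^iE(t)=3^iE'(t)$. So $|w_i|-3^iE$ has a negative derivative at $t$. This is impossible, because that function is negative before $t$ and vanishes at $t$.
\end{proof}

\section{Convergence to consensus}\label{consensus}

We now obtain \cite[Theorem 3.2]{PRV2}, in a quantitative form.

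\begin{Theorem}\label{main}
Consider an HL-flock with a bounded weight $\mu\ge0$ satisfying \eqref{mass} and a continuous, non-increasing potential $\psi$ satisfying \eqref{tail}. Let $(x_i,v_i)_{i=1}^N$ solve \eqref{system}--\eqref{IC}. With $D,R_0,\varepsilon$ as in \eqref{data}--\eqref{eps}, define $R_*$ and $B>0$ by
\begin{equation}\label{constants}
\int_{R_0}^{R_*}\psi(r)\,dr=\frac{2\cdot3^ND}{\varepsilon},\qquad B=\varepsilon\,\psi(R_*).
\end{equation}
These constants depend only on the initial data and on $N,\tau,\mu_0,\psi$. For all $i,j$ and $t\ge0$,
\begin{equation}\label{estimate}
|x_i(t)-x_j(t)|\le R_*,\qquad |v_i(t)-v_j(t)|\le2\cdot3^ND\,e^{-Bt}.
\end{equation}
\end{Theorem}

\begin{proof}
The number $R_*$ exists by \eqref{tail}, and it is unique because $\psi>0$. Proposition \ref{barrier} gives
\begin{equation}\label{speed}
R'(t)=\max_{i,j}|w_i(t)-w_j(t)|\le2\cdot3^NE(t).
\end{equation}
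Multiply by $\psi(R(t))$ and integrate. Since $\psi(R)E=-E'/\varepsilon$, we find
\[
\int_{R_0}^{R(t)}\psi(r)\,dr\le\frac{2\cdot3^N}{\varepsilon}\,\big(D-E(t)\big)\le\frac{2\cdot3^ND}{\varepsilon}.
\]
Thus $R(t)\le R_*$ for all $t\ge0$, which gives the bound on the positions. It follows that $\varepsilon\psi(R)\ge B$, so $E(t)\le De^{-Bt}$ by \eqref{RE}. Now \eqref{speed} gives the bound on the velocities.
\end{proof}

\begin{Remark}
The numbers $2$ and $3$ in Section \ref{prelim} were chosen for readability. They can be replaced by any $1<p<q$, provided that \eqref{eps} becomes $\varepsilon<\mu_0(1-p/q)$ and $e^{\varepsilon\tau\psi(0)}\le p$. Since $1-e^{-1/N}>1/(2N)$, one admissible choice is
\[
p=e^{1/N},\qquad q=e^{2/N},\qquad \frac1\varepsilon=N\Big(\frac2{\mu_0}+\tau\psi(0)\Big).
\]
With this $\varepsilon$, Theorem \ref{main} holds with $e^2$ in place of $3^N$. The integral in \eqref{constants} then grows only linearly in $N$.
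\end{Remark}

\section{The case of a free-will leader}\label{free}

Following \cite{Shen,PRV1,PRV2}, we now let the first agent move according to
\begin{equation}\label{leader}
\dot x_1(t)=v_1(t),\qquad \dot v_1(t)=f(t),
\end{equation}
while the agents $2,\dots,N$ still obey \eqref{system}. We assume that $f:[0,+\infty)\to\RR^d$ is continuous and that
\begin{equation}\label{L1}
\|f\|_1=\int_0^{+\infty}|f(t)|\,dt<+\infty.
\end{equation}
The acceleration enters the estimates through the continuous function
\[
g(t)=|f(t)|+N\mu_0\psi(0)\int_{\max\{t-\tau,0\}}^t|f(s)|\,ds,\qquad t\ge0.
\]
By Fubini's theorem, $\|g\|_1=(1+N\mu_0\psi(0)\tau)\|f\|_1<+\infty$.

\begin{Theorem}\label{freewill}
Let the leader sets, $\mu$ and $\psi$ be as in Theorem \ref{main}, and let $f$ be continuous and satisfy \eqref{L1}. Suppose that $(x_i,v_i)$ solves \eqref{leader} for $i=1$ and \eqref{system} for $i\ge2$, with initial data \eqref{IC}. Define $R_*$ and $B$ by \eqref{constants}, with $D+\|g\|_1$ in place of $D$. Then, for all $i,j$ and $t\ge0$,
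\begin{equation}\label{estimateFW}
|x_i(t)-x_j(t)|\le R_*,\qquad
|v_i(t)-v_j(t)|\le2\cdot3^N\Big(De^{-Bt}+\int_0^te^{-B(t-s)}g(s)\,ds\Big).
\end{equation}
In particular, the solution converges to consensus.
\end{Theorem}

\begin{proof}
Put $u(t)=v_1(\max\{t,0\})$ and $w_i=v_i-u$. As before, \eqref{data} holds and $w_1(t)=0$ for $t\ge0$. For $i\ge2$ and $t>0$,
\begin{equation}\label{forced}
\dot w_i(t)=\sum_{j\in\LL(i)}\int_{t-\tau}^t\mu(t-s)\,\psi_{ij}(s)\,[w_j(s)-w_i(t)]\,ds+g_i(t),
\end{equation}
where
\[
g_i(t)=\sum_{j\in\LL(i)}\int_{t-\tau}^t\mu(t-s)\,\psi_{ij}(s)\,[u(s)-u(t)]\,ds-f(t)
\]
satisfies $|g_i(t)|\le g(t)$. Keep $R$ as in \eqref{RE}, but let $E$ be the continuous solution of the linear problem
\begin{equation}\label{EFW}
E'=-\varepsilon\,\psi(R)\,E+g\quad\text{for } t>0,\qquad E=D\quad\text{on }[-\tau,0].
\end{equation}
Since $g\ge0$, the function $E$ is positive and $e^{\varepsilon\psi(0)t}E(t)$ is non-decreasing on $[-\tau,+\infty)$. Hence \eqref{window} remains true.

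The bound \eqref{key} also remains true. Indeed, at a first time $t$ at which it fails, for an agent $i\ge2$, we obtain \eqref{leaders} exactly as before. By \eqref{forced}, inequality \eqref{contact} becomes
\[
\frac{d|w_i|}{dt}(t)\le-\frac{\mu_0}{3}\,\psi(R(t))\,3^iE(t)+g(t)<3^iE'(t),
\]
and we reach the same contradiction.

Therefore \eqref{speed} holds. Now $\psi(R)E=(g-E')/\varepsilon$, so the integration in the proof of Theorem \ref{main} yields
\[
\int_{R_0}^{R(t)}\psi(r)\,dr\le\frac{2\cdot3^N}{\varepsilon}\,\big(D+\|g\|_1\big),
\]
that is, $R(t)\le R_*$. Then \eqref{EFW} gives $(e^{Bt}E)'\le e^{Bt}g$. Integrating this and using \eqref{speed}, we get \eqref{estimateFW}. Finally, splitting the integral at $t/2$ shows that
\[
\int_0^te^{-B(t-s)}g(s)\,ds\le e^{-Bt/2}\|g\|_1+\int_{t/2}^{+\infty}g(s)\,ds,
\]
which tends to $0$ as $t\to+\infty$.
\end{proof}

\begin{Remark}
Theorem \ref{freewill} contains \cite[Theorem 4.2]{PRV2}, where it is also assumed that $|f(t)|=o((1+t)^{1-N})$ and $t^{N-2}|f(t)|\in L^1(0,+\infty)$. Moreover, no power of $t$ is lost along the hierarchy. If $|f(t)|=O((1+t)^{-\alpha})$ with $\alpha>1$, then $g$ obeys the same bound. The integral in \eqref{estimateFW} is at most $e^{-Bt/2}\|g\|_1+B^{-1}\sup_{s\ge t/2}g(s)$, so $|v_i(t)-v_j(t)|=O((1+t)^{-\alpha})$ for every $N$.
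\end{Remark}

\begin{Remark}
Only the sign and the total mass of $\mu$ were used. Hence Theorems \ref{main} and \ref{freewill} hold, with the same proofs, if the integral in \eqref{system} is replaced by
\[
\int_{[0,\tau]}\psi_{ij}(t-r)\,[v_j(t-r)-v_i(t)]\,d\mu(r),
\]
where $\mu$ is a finite nonnegative Borel measure of mass $\mu_0>0$. A Dirac mass at $\tau$ gives the pointwise delay of \cite{PRV1}, and a Dirac mass at $0$ gives the continuous-time model of \cite{Shen}.
\end{Remark}

\end{document}
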